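# THE EXACT TOLERANCE OF Q-LEARNING TO A MOVING KERNEL

Claude

*Autonomous unpublished manuscript*

Q-learning with nonlocal updates is studied on finite spaces when the weighting kernel keeps changing and need not approach the Dirac delta. We ask how much mass the kernel may place off the diagonal if convergence is to be guaranteed. The threshold is found in closed form, for every discount factor $\beta$, for policy evaluation and for minimax control. For ordinary stochastic control it is asymptotic to $\sqrt{(1-\beta)/2}$ as $\beta\to1$, and an opponent lowers it by the asymptotic factor $\pi/\sqrt{12}$. The proof determines the exact relative error tolerated by the fixed-point ODE of a contraction in a general Banach space.

## 1. INTRODUCTION

The Q-learning algorithm (Watkins and Dayan [16]) corrects its estimate only at the state–action pair just observed. Baker [4] and Borkar [5] distribute the correction over other pairs by means of a kernel, which changes with time and tends to the Dirac delta. Borkar closes by suggesting that such nonlocal updates may also be useful on discrete spaces. There the kernel causes no bias, since the true Q-function is an equilibrium of the mean dynamics for every kernel. The obstacle is stability. Suppose, then, that the kernel always keeps mass at least $1-\epsilon$ on the diagonal and is free to move the rest. How large may $\epsilon$ be?

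For policy evaluation, we show that the critical value $\epsilon_0$ solves
$$(1-2\epsilon_0)e^{2\epsilon_0}=\beta .$$
For minimax control, it is
$$\epsilon_2=\frac{\pi^2}{4}\left(\int_0^\infty\frac{v^2\coth v}{\sinh v-\beta v}\,dv\right)^{-1}.$$
The value $\epsilon_1$ for a single controller lies between these two, and $\epsilon_1/\epsilon_0\to1$ as $\beta\to1$. On the other hand, $\epsilon_2/\epsilon_0\to\pi/\sqrt{12}$. Thus the first player costs nothing asymptotically, but the second does.

The closest published condition we know is the sup norm contraction test of Achiam, Knight, and Abbeel [1, Thms. 2 and 3], which here requires $\epsilon<(1-\beta)/2$. At $\beta=0.99$ it allows $0.005$, whereas $\epsilon_2\approx0.059$ and $\epsilon_0\approx0.068$. Other recent work obtains stability by changing the algorithm (Che et al. [10], Wang [15]) or tests a given instance through a joint spectral radius (Lee and Lim [14]).

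Our method builds on the theory of Krasnosel'skii–Mann iterations. Square-root bounds on their residuals are due to Baillon and Bruck [3] and Cominetti, Soto, and Vaisman [11]. Bravo, Cominetti, and Pavez-Signé [9] extended these to additive errors and continuous time. Bravo and Cominetti [7] introduced the idea of obtaining sharp recursions from optimal transport and extremal examples from the dual potentials. See [6] for nested transport plans and [8] for Lipschitz maps.

We set up such a recursion for a persistently perturbed ODE and solve it explicitly. The operator that appears is related to the weighted Hankel matrices diagonalized by Kalvoda and Šťovíček [12]. For a single controller this recursion loses a constant factor, which we recover with a coupling that is causal, in the sense of [2], in one direction only.

Section 2 describes the algorithm. Section 3 relates the stability of an associated ODE to a gain, which Section 4 evaluates for general contractions. Section 5 treats a single controller. Section 6 returns to the algorithm and proves the main result, Theorem 6.1. Section 7 records a by-product and some open points.

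## 2. THE LEARNING ALGORITHM

Let $S$ be a finite state space. In state $x$, the controller picks $u$ from a finite set $U(x)$ and an opponent replies with $u'$ from a finite set $U'(x)$. We call $i=(x,u,u')$ an *entry*. It has a cost $k(i)$ and a transition law $p(i,\cdot)$. For $\beta\in(0,1)$ and a vector $q$ indexed by entries, put
$$V_q(x)=\min_u\max_{u'}q(x,u,u'),\qquad (Tq)(i)=k(i)+\beta\sum_y p(i,y)V_q(y).$$
Then $T$ is a $\beta$-contraction in the sup norm. Its fixed point is denoted by $Q^*$, and we write $\delta=1-\beta$.

We call this a problem with *two players*. It has *one player* if all $U'(x)$ are singletons, which is the usual control problem. It has *zero players* if all $U(x)$ are singletons too, which is policy evaluation.

The entries $Y_n$, with states $X_n$, are generated by a *fair Markov control*. This means that the moves are drawn from a fixed law of full support depending on the current state, and that the resulting chain is irreducible. Let $\nu$ be the stationary law of $\{Y_n\}$. The algorithm is
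$$Q^{n+1}(i)=Q^n(i)+a(n)\frac{g_n(i,Y_n)}{\nu(Y_n)}\Big(k(Y_n)+\beta V_{Q^n}(X_{n+1})-Q^n(Y_n)\Big).\tag{1}$$
As in [5], the stepsizes $a(n)\in(0,1)$ satisfy $\sum a(n)=\infty$, $\sum a(n)^2<\infty$, and $a(n+1)/a(n)\to1$.

Each $g_n$ is a stochastic matrix, which may depend on $Y_0,\dots,Y_n$. We say that $\{g_n\}$ has *spread* $\epsilon\in[0,1)$ if
$$g_n(i,i)\ge1-\epsilon\ \text{ for all }n,i,\qquad g_{n+1}-g_n\to0\ \text{ a.s.}$$
The division by $\nu$ in (1) normalizes the weights against the sampling law, where [5] normalizes against Lebesgue measure.

For $j=0,1,2$, the *tolerance* $\epsilon_j=\epsilon_j(\beta)$ is the supremum of those $\epsilon$ for which $Q^n\to Q^*$ a.s. for all problems with $j$ players, all controls and stepsizes as above, all $Q^0$, and all kernels of spread $\epsilon$.

Write $g_n=(1-\epsilon)I+\epsilon H_n$, with $H_n$ stochastic, and let
$$\eta=\frac{\epsilon}{1-\epsilon},\qquad t(n)=(1-\epsilon)\sum_{l<n}a(l).$$
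On this time scale, (1) tracks the ODE
$$\dot q_t=(I+\eta\bar H_t)(Tq_t-q_t),\qquad \bar H_t=H_n\text{ on }[t(n),t(n+1)).\tag{2}$$
The kernel therefore enters as an error whose norm is at most $\eta$ times that of the residual.

## 3. AN ASSOCIATED ODE

Let $T$ be any $\beta$-contraction of a Banach space, with fixed point $Q^*$. Consider
$$\dot q_t=r_t+w_t,\qquad r_t=Tq_t-q_t,\tag{3}$$
where the forcing $w$ is strongly measurable and locally bounded. For two solutions, variation of constants and the Gronwall inequality give
$$\|q_t-\tilde q_t\|\le e^{-\delta(t-s)}\|q_s-\tilde q_s\|+\int_s^te^{-\delta(t-y)}\|w_y-\tilde w_y\|\,dy.\tag{4}$$
Hence each bounded $w$ on $\mathbb R$ has a unique bounded solution on $\mathbb R$, which we call its *response*. If $\theta$ is a unit exponential random variable, the response satisfies
$$q_t=E[F_{t-\theta}],\qquad F_t=Tq_t+w_t.\tag{5}$$

Say that $T$ has *gain at most* $\Gamma$ if all responses satisfy $\sup_t\|r_t\|\le\Gamma\sup_t\|w_t\|$. Let $\Gamma_j$ be the least constant that serves for all problems with $j$ players. When computing gains we take $\|w_t\|\le1$. This loses nothing, because we may replace $T$ by $cT(\cdot/c)$, which only rescales the costs.

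**LEMMA 3.1:** *Suppose that $T$ has gain at most $\Gamma$ and $\eta\Gamma<1$. There exist $C,c>0$, depending only on $\beta$ and $\eta\Gamma$, such that every solution of (3) on $[0,\infty)$ with $\|w_t\|\le\eta\|r_t\|$ satisfies*
$$\|q_t-Q^*\|\le Ce^{-ct}\|q_0-Q^*\|.$$

**PROOF:** Fix $0\le s\le t$. The response to $w1_{[s,t]}$ equals $Q^*$ at time $s$. Compare it with $q$, using (4) and the inequalities $\delta\|q-Q^*\|\le\|Tq-q\|\le2\|q-Q^*\|$. This gives
$$\|r_t\|\le\frac2\delta e^{-\delta(t-s)}\|r_s\|+\eta\Gamma\sup_{[s,t]}\|r\|.$$
Taking $s=0$ bounds $\sup_t\|r_t\|$ by a multiple of $\|r_0\|$. Now choose $L$ with $\rho=2e^{-\delta L}/\delta+\eta\Gamma<1$ and take $s=t-L$. Then $\sup_{t\ge y+L}\|r_t\|\le\rho\sup_{t\ge y}\|r_t\|$ for all $y\ge0$, which gives exponential decay. ■

For the converse we use two observations. First, entries with the same cost, transition law, and forcing have the same response, so entries may be duplicated. Second, a problem with zero or two players has a *mirror image* in the same class, whose responses are the negatives of the original ones. To obtain it, negate the costs and the forcing and interchange min and max. Then restore their order by duplicating entries and using
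$$\max_u\min_{u'}b_{uu'}=\min_\sigma\max_ub_{u\sigma(u)},$$
where $\sigma$ ranges over all maps $U(x)\to U'(x)$.

**LEMMA 3.2:** *Let $j\in\{0,2\}$ and $\eta\Gamma_j>1$. There is a problem with $j$ players and strictly positive transition probabilities, and a smooth periodic forcing with $\|w_t\|\le1$, whose periodic response satisfies*
$$\max_i r_t(i)>1/\eta,\qquad\min_i r_t(i)<-1/\eta\qquad\text{for all }t.\tag{6}$$

**PROOF:** Choose a problem and a forcing of norm at most one with $\|r_0\|>1/\eta$. By (4), this inequality persists if the forcing is replaced by a smooth periodic one, of norm at most one, that is close to it in $L_1[-L,0]$ for large $L$. The response is then periodic, and $\|r_t\|>1/\eta$ on an open interval.

Finitely many translates of this interval cover a period. Take the disjoint union of the correspondingly shifted copies and their mirror images. It satisfies (6). By (4), it still does so after each transition law is mixed with a small amount of the uniform law. ■

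**LEMMA 3.3:** *$1+\Gamma_0=2/(1-z)$, where $z\in(0,1)$ solves $ze^{1-z}=\beta$.*

**PROOF:** With zero players, $T$ is affine. After subtracting $Q^*$, we have $Tq=\beta Pq$ with $P$ stochastic. Let $e_n$ be the density of a sum of $n$ independent unit exponentials. By (5), $q=\sum_{n\ge0}\beta^nP^ne_{n+1}*w$, so
$$r=-e_1*w+\sum_{n\ge1}\beta^nP^n(e_n-e_{n+1})*w.$$
The function $e_n-e_{n+1}=e_{n+1}'$ changes sign only at $n$, and its $L_1$ norm is $2n^ne^{-n}/n!$. Therefore
$$1+\Gamma_0\le2\sum_{n\ge0}\frac{n^n}{n!}(\beta/e)^n=\frac2{1-z},$$
the last identity being the standard one from Lagrange inversion.

For the reverse inequality, take the deterministic chain $0\to1\to\dots\to N\to N$. Set $w_t(0)=-1$, $w_t(N)=0$, and $w_t(n)=\operatorname{sgn}(n+t)$ otherwise. Each term of $r_0(0)$ with $n<N$ then attains its bound. Let $N\to\infty$. ■

For nonlinear $T$ we compare the solution at two times. For $h>0$ and $0\le u<1$, let
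$$\ell_+(u)=\log(1+u(e^h-1)),\qquad\ell_-(u)=\log(1-u).$$
The intervals $J_u=[\ell_-(u),\ell_+(u)]$ increase from $\{0\}$ to $(-\infty,h)$. The length of $J_u$ is
$$\gamma(h,u)=\log\left(1+\frac{ue^h}{1-u}\right).$$
By (5), $q_{t+h}-q_t=\int_0^he^{y-h}F_{t+y}\,dy-(1-e^{-h})q_t$. A change of variables in each term gives
$$q_{t+h}-q_t=(1-e^{-h})\int_0^1\big(F_{t+\ell_+(u)}-F_{t+\ell_-(u)}\big)\,du.\tag{7}$$
Accordingly, define
$$(K\phi)(h)=(1-e^{-h})\int_0^1\phi(\gamma(h,u))\,du,\qquad c_n=E[(K^n1)(\theta)],$$
and
$$\Gamma^*=2\sum_{n\ge0}\beta^nc_n-1.$$

The set $\{u:\gamma(h,u)>y\}$ has measure $e^h/(e^h+e^y-1)$. Integrating over $0<y<b$ gives
$$K[\min(\cdot,b)](h)=-\log\big(e^{-b}+(1-e^{-b})e^{-h}\big).\tag{8}$$
This function is concave and increasing in $h$, as is $K1$. Every bounded, continuous, concave, nondecreasing $\phi\ge0$ is a positive mixture of $1$ and the functions $\min(\cdot,b)$. So $K$ preserves this class. Letting $b\to\infty$ in (8) also shows that $K$ fixes the function $h\mapsto h$.

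**LEMMA 3.4:** *Every $\beta$-contraction of a Banach space has gain at most $\Gamma^*$.*

**PROOF:** Let $\omega(h)=\sup_t\|q_{t+h}-q_t\|$, a bounded function. By (7),
$$\omega\le K(2+\beta\omega).\tag{9}$$
Iteration gives $\omega\le\Omega:=2\sum_{n\ge0}\beta^nK^{n+1}1$. By (5), $r_t=E[Tq_t-Tq_{t-\theta}-w_{t-\theta}]$. Hence $\|r_t\|\le1+\beta E\Omega(\theta)=\Gamma^*$. ■

**LEMMA 3.5:** $\Gamma_2=\Gamma^*$.

**PROOF:** Consider all responses of two-player problems to forcings of norm at most one. Let $\mathcal Q$ and $\mathcal V$ be the closures, under locally uniform convergence, of the sets of functions $t\mapsto q_t(i)$ and $t\mapsto V_{q_t}(x)$, respectively. All these functions have the bounded modulus of continuity $\Omega$. In particular, convergent sequences are uniformly bounded. We have the following closure properties.

(a) $\mathcal Q$ contains $0$ and is closed under time shifts, negation, and addition of constants. For the last two, use the mirror image and add a constant to all costs.

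(b) A min-max of a finite array from $\mathcal Q$ belongs to $\mathcal V$. Take a disjoint union of problems and add a state whose entries duplicate the given ones.

(c) If $f\in\mathcal V$ and $|w|\le1$, then $t\mapsto E[\beta f(t-\theta)+w(t-\theta)]$ belongs to $\mathcal Q$. Add a state with a single entry, of cost zero and forcing $w$, leading to the state that produces $f$.

Put $\Omega_0=0$ and $\Omega_{N+1}=K(2+\beta\Omega_N)$. These functions are concave and nondecreasing, vanish at zero, and increase to $\Omega$. We prove by induction on $N$ that
$$\text{for all }s,t\text{, some }\phi\in\mathcal Q\text{ has }\phi(t)-\phi(s)=\Omega_N(|t-s|).\tag{10}$$
The case $N=0$ is trivial. Assume (10) for $N$.

We first show that every $f$ with modulus $\Omega_N$ belongs to $\mathcal V$. For $s,t$ in a finite set $D$, choose $\phi_{st}\in\mathcal Q$ as in (10), with $\phi_{st}(s)=f(s)$. Then $\phi_{st}(t)\ge f(t)$, so $\min_{s\in D}\max_{t\in D}\phi_{st}$ agrees with $f$ on $D$. Let $D$ increase to a dense set and use (b) and equicontinuity.

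Now fix $h>0$. Define $f$ by $f(0)=0$, $f'=0$ on $(h,\infty)$, and
$$f'(\ell_-(u))=f'(\ell_+(u))=\Omega_N'(\gamma(h,u)).$$
Since the $J_u$ are nested, $f'$ is a rearrangement of the nonnegative, nonincreasing function $\Omega_N'$. Its integral over any interval of length $l$ is therefore at most $\Omega_N(l)$, with equality on each $J_u$. In particular, $f\in\mathcal V$.

Apply (c) to this $f$ with $w=\operatorname{sgn}$. By the computation in (7), the resulting $\phi$ satisfies $\phi(h)-\phi(0)=\Omega_{N+1}(h)$. Together with (a), this completes the induction.

Finally, $f(t)=-\Omega_N(|t|)$ has modulus $\Omega_N$, so it belongs to $\mathcal V$. Use it in the construction of (c) with $w=-1$. Along an approximating sequence of problems, the residual of the new entry at time zero tends to $1+\beta E\Omega_N(\theta)$. Letting $N\to\infty$ gives $\Gamma_2\ge\Gamma^*$, and Lemma 3.4 gives equality. ■

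## 4. EVALUATION OF THE GAIN

**LEMMA 4.1:** *For $n\ge0$,*
$$c_n=\frac2{\pi^2}\int_0^\infty\left(\frac v{\sinh v}\right)^{n+2}\cosh v\,dv.\tag{11}$$

**PROOF:** In the variable $x=e^h-1$, the operator becomes
$$(K\phi)(x)=x\int_0^\infty\frac{\phi(y)}{(1+x+y)^2}\,dy.$$
For $\tau>0$, let $z=1+\mathrm i\tau$ and define
$$\Psi_\tau(x)={}_2F_1(z,\bar z;2;-x),\qquad W_\tau=x\Psi_\tau,\qquad\lambda_\tau=|\Gamma(z)|^2=\frac{\pi\tau}{\sinh\pi\tau}.$$
In this proof $\Gamma(\cdot)$ is the gamma function and $(z)_n=\Gamma(z+n)/\Gamma(z)$. We bound the $W_\tau$, show that they are eigenfunctions of $K$, and expand $K1$ in them.

*Step 1.* In the variable $h$, the hypergeometric equation reads
$$(1-e^{-h})W_\tau''+\tau^2W_\tau=0,\qquad W_\tau(0)=0,\quad W_\tau'(0)=1.$$
Thus $(W_\tau')^2+\tau^2W_\tau^2/(1-e^{-h})$ is nonincreasing and starts at one. It follows that $|W_\tau|\le h$.

Similarly, $G(x)={}_2F_1(z+n,\bar z+n;2+n;-x)$ solves
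$$x(1+x)G''+(2+n+(3+2n)x)G'+|z+n|^2G=0.$$
Hence $G^2+x(1+x)(G')^2/|z+n|^2$ is nonincreasing, and $|G|\le1$ on $[0,\infty)$. Since $\Psi_\tau^{(n)}$ is a constant multiple of $G$,
$$|\Psi_\tau^{(n)}(x)|\le(-1)^n\Psi_\tau^{(n)}(0)=\frac{|(z)_n|^2}{(n+1)!},\qquad x\ge0.\tag{12}$$

*Step 2.* With $s=y/(1+y)$, Pfaff's transformation gives $\Psi_\tau(y)=(1-s)^z\,{}_2F_1(z,z;2;s)$. Termwise integration, which converges absolutely, and Gauss's summation theorem yield
$$\begin{aligned}\int_0^\infty\frac{y\Psi_\tau(y)}{(1+y)^{n+2}}\,dy&=\int_0^1s(1-s)^{n+z-1}\,{}_2F_1(z,z;2;s)\,ds\\&=\frac{\Gamma(n+z)}{\Gamma(n+z+2)}\,{}_2F_1(z,z;n+z+2;1)=\frac{|\Gamma(n+z)|^2}{((n+1)!)^2}.\end{aligned}$$
Multiply by $(n+1)(-x)^n$ and sum over $n$. This proves
$$KW_\tau=\lambda_\tau W_\tau$$
for $0\le x<1$, and hence for all $x\ge0$ by analyticity.

*Step 3.* We use the total mass of the continuous dual Hahn weight [13, Sect. 9.3]. For $b_1,b_2,b_3>0$,
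$$\frac1{2\pi}\int_0^\infty\left|\frac{\prod_{l=1}^3\Gamma(b_l+\mathrm i\tau)}{\Gamma(2\mathrm i\tau)}\right|^2d\tau=\Gamma(b_1+b_2)\Gamma(b_1+b_3)\Gamma(b_2+b_3).$$
Take $b_1=n+1$ and $b_2=1$, and let $b_3\downarrow0$ by dominated convergence. Since $|\Gamma(\mathrm i\tau)/\Gamma(2\mathrm i\tau)|^2=4\cosh\pi\tau$, we obtain
$$\int|(z)_n|^2\,\mu(d\tau)=n!\,(n+1)!,\qquad\mu(d\tau)=\frac2\pi\lambda_\tau^2\cosh(\pi\tau)\,d\tau.$$
By (12), the $n$th derivative of $\int\Psi_\tau(x)\,\mu(d\tau)$ is bounded by $n!$ on $[0,\infty)$ and equals $(-1)^nn!$ at zero. This function is therefore analytic and equals $1/(1+x)$. Multiplying by $x$ gives $K1=\int W_\tau\,\mu(d\tau)$.

Because $|W_\tau|\le h$ and $K$ fixes $h$, Fubini's theorem now gives $K^{n+1}1=\int\lambda_\tau^nW_\tau\,\mu(d\tau)$. Divide by $h$ and let $h\downarrow0$. The left side tends to $c_n$, since $\gamma(0,u)=-\log(1-u)$. The right side tends to $\int\lambda_\tau^n\,\mu(d\tau)$, which is (11) with $v=\pi\tau$. ■

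As a check, both (11) and direct integration give $c_0=1$, $c_1=\frac12$, and $c_2=2-\pi^2/6$. Summing the geometric series in (11), we find
$$1+\Gamma^*=\frac4{\pi^2}\int_0^\infty\frac{v^2\coth v}{\sinh v-\beta v}\,dv.\tag{13}$$
Near zero the integrand is $(1+O(v^2))/(\delta+v^2/6)$, and the rest of the integral stays bounded as $\delta\to0$. Hence
$$\Gamma^*\sim\frac{\sqrt{24}}{\pi\sqrt\delta}.\tag{14}$$

**THEOREM 4.1:** *Let $\Gamma^*$ be given by (13). If $\eta<1/\Gamma^*$, then for every $\beta$-contraction $T$ of a Banach space, every solution of*
$$\|\dot q_t-(Tq_t-q_t)\|\le\eta\|Tq_t-q_t\|$$
*converges exponentially to the fixed point. If $\eta>1/\Gamma^*$, there is a $\beta$-contraction of a finite-dimensional sup norm space with a periodic solution that never meets the fixed point.*

**PROOF:** The first assertion follows from Lemmas 3.1 and 3.4. The second follows from Lemmas 3.2 and 3.5, since (6) implies $\|w_t\|<\eta\|r_t\|$. ■

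## 5. THE CASE OF ONE PLAYER

In (7), the distance between two widely separated times changes by approximately $\log(u/(1-u))$, whose variance is $\pi^2/3$. With one player we can couple many steps at once and bring the variance per step close to $4$.

Fix $m\ge2$ and let $M=m^2$. Split independent unit exponentials $\theta_1,\dots,\theta_M$ into $m$ blocks of length $m$. Let $\Sigma_l$ be the sum of block $l$, and $\Phi$ its distribution function.

Construct $\theta_1',\dots,\theta_M'$ as follows. The first block consists of fresh independent unit exponentials. Block $l+1$ is block $l$ of the first sequence, rescaled to have sum $\Sigma_{l+1}'=\Phi^{-1}(1-\Phi(\Sigma_l))$. The proportions within a block are independent of its sum, so the $\theta_n'$ are again independent unit exponentials. Because of the delay of one block, $\theta_{n+1}$ is independent of $(\theta_l,\theta_l')_{l\le n}$.

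Let $\Delta=\sum_{n\le M}(\theta_n-\theta_n')$. Then $E\Delta=0$ and $Ee^{|\Delta|/2}<\infty$. By the central limit theorem, the standardized quantile function of $\Sigma_1$ converges in $L_2(0,1)$ to that of the normal law. Thus $\operatorname{Cov}(\Sigma_1,\Sigma_2')/m\to-1$, and
$$\sigma_m^2:=\frac{E\Delta^2}M=2-\frac{2(m-1)}{m^2}\operatorname{Cov}(\Sigma_1,\Sigma_2')\longrightarrow4.\tag{15}$$

**LEMMA 5.1:** *For one player and $\|w_t\|\le1$, the modulus $\omega$ of the response satisfies*
$$\omega(h)\le2M+\beta^M\max_\pm E\,\omega(|h\pm\Delta|).\tag{16}$$

**PROOF:** Let $P_t$ be the transition matrix on entries under a greedy policy for $q_t$, with ties broken in a fixed order. Then $Tf\le k+\beta P_tf$ componentwise for every $f$, with equality at $f=q_t$. Given $t,t'$, put
$$t_n=t-\sum_{l\le n}\theta_l,\qquad t_n'=t'-\sum_{l\le n}\theta_l',\qquad\Pi_n=P_{t_1'}\cdots P_{t_n'}.$$
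The variable $\theta_{n+1}$ is independent of $(\Pi_n,t_n)$, and $\theta_{n+1}'$ is independent of $(\Pi_n,t_n')$. Hence (5) gives
$$E[\Pi_nq_{t_n}]\le E[\Pi_n(k+w_{t_{n+1}})]+\beta E[\Pi_{n+1}q_{t_{n+1}}],$$
$$E[\Pi_nq_{t_n'}]=E[\Pi_n(k+w_{t_{n+1}'})]+\beta E[\Pi_{n+1}q_{t_{n+1}'}].$$
Subtract and iterate. The costs cancel, so each component of $q_t-q_{t'}$ is at most $2M+\beta^ME\,\omega(|t-t'-\Delta|)$. Interchanging $t$ and $t'$ completes the proof. ■

**LEMMA 5.2:** $\limsup_{\beta\to1}\sqrt\delta\,\Gamma_1\le\sqrt2$.

**PROOF:** Fix $m$, $A>2$, and $B>\sqrt2/\sigma_m$. Set $\lambda=B\sqrt\delta$ and $R=\delta^{-1/4}$. On the real line define the concave functions
$$\psi(h)=\frac A\delta(1-e^{-\lambda h}),\qquad\chi(h)=16e^2R^2(1-e^{-h/R}),\qquad\phi=\psi+\chi.$$
We show that, for small $\delta$, $\phi$ satisfies the reverse of (9) on $[0,R]$ and the reverse of (16) on $[R,\infty)$.

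Let $0\le h\le R$. Let $h^+$ equal $0$ with probability $e^{-h}$, and otherwise equal $\gamma(h,u)$ with $u$ uniform. Then $Eh^+=h$, so
$$\phi(h)-K\phi(h)=E\big[\phi(h)+\phi'(h)(h^+-h)-\phi(h^+)\big].$$
The bracket is nonnegative. It is at least $8$ when $h^+\ge h+1$, because $\phi''\le-16$ on $[0,R+1]$. This event has probability at least $(1-e^{-h})/4$, since $\gamma(h,u)\ge h+1$ for $u\ge\frac34$. Hence $\phi(h)\ge K(2+\beta\phi)(h)$.

Now let $h\ge R$. For $y<0$ and small $\delta$, we have $\phi(|y|)-\phi(y)\le C\delta^{-1}e^{|y|/4}$. Also, $h\pm\Delta<0$ implies $|\Delta|>R$ and $|h\pm\Delta|\le|\Delta|$. Consequently,
$$E\phi(|h\pm\Delta|)\le E\phi(h\pm\Delta)+O(\delta^{-1}e^{-R/4}),$$
and the error is $o(1)$ uniformly in $h$. Jensen's inequality gives $E\chi(h\pm\Delta)\le\chi(h)$. Moreover,
$$\beta^MEe^{\mp\lambda\Delta}=1+M\delta\left(\tfrac12\sigma_m^2B^2-1\right)+o(\delta)\ge1,$$
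so $\beta^ME\psi(h\pm\Delta)\le\psi(h)-A(1-\beta^M)/\delta$. Combining these estimates,
$$2M+\beta^ME\phi(|h\pm\Delta|)\le\phi(h)-(A-2)M+o(1)\le\phi(h).$$

It follows from (9) and (16) that the finite number $D=\sup_{h\ge0}(\omega-\phi)^+$ satisfies $D\le\beta D$. Thus $\omega(h)\le\phi(h)\le\phi'(0)h$. Since $r=\dot q-w$ a.e. and $r$ is continuous,
$$\Gamma_1\le1+\phi'(0)=AB\delta^{-1/2}+O(\delta^{-1/4}).$$
By (15), $AB$ can be taken arbitrarily close to $\sqrt2$. ■

## 6. CONVERGENCE OF THE ALGORITHM

We need a quantitative form of the usual ODE approximation. Let $q^m$ solve (2) with $q^m_{t(m)}=Q^m$. Constants may now depend on the problem, the control, and $\epsilon$.

**LEMMA 6.1:** *There is a vector martingale $\{N_n\}$ with increments $O(a(n))$ such that, for each $L>0$,*
$$\max_{n:\,0\le t(n)-t(m)\le L}\|Q^n-q^m_{t(n)}\|\le C_L\zeta_m(1+\|Q^m\|),$$
*where*
$$\zeta_m=\sup_{n\ge m}\left(a(n)+\left|\frac{a(n+1)}{a(n)}-1\right|+\|g_{n+1}-g_n\|+\|N_n-N_m\|\right)\to0\quad\text{a.s.}$$

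**PROOF:** Put $d_{iy}(q)=k(i)+\beta V_q(y)-q(i)$ and
$$\xi_n^{iy}=\frac{1\{Y_n=i,\ X_{n+1}=y\}}{\nu(i)}-p(i,y).$$
Then (1) reads
$$Q^{n+1}=Q^n+a(n)g_n(TQ^n-Q^n)+\sum_{i,y}a(n)g_n(\cdot,i)\,\xi_n^{iy}\,d_{iy}(Q^n).$$

Each $\xi_n^{iy}$ is a centered function of the finite irreducible chain $Z_n=(Y_n,X_{n+1})$. The Poisson equation writes it as a bounded martingale difference plus $f_{iy}(Z_n)-f_{iy}(Z_{n+1})$. Let $N$ collect the sums of these martingale differences, weighted by $a(n)g_n(\cdot,i)$. It is bounded in $L_2$ and so converges a.s. Summation by parts bounds the partial sums of $a(n)g_n(\cdot,i)\xi_n^{iy}$ within the window by $C_L\zeta_m$.

By the discrete Gronwall inequality, the size and total variation of $d_{iy}(Q^n)$ within the window are at most $C_L(1+\|Q^m\|)$. A second summation by parts therefore bounds the accumulated noise by $C_L\zeta_m(1+\|Q^m\|)$. The remaining terms form the Euler scheme for (2), whose discretization error has a bound of the same form. The Gronwall inequality finishes the proof. ■

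**THEOREM 6.1:** *For every $\beta\in(0,1)$, we have $\epsilon_2\le\epsilon_1\le\epsilon_0$, where*
$$(1-2\epsilon_0)e^{2\epsilon_0}=\beta,\qquad\epsilon_2=\frac{\pi^2}4\left(\int_0^\infty\frac{v^2\coth v}{\sinh v-\beta v}\,dv\right)^{-1}.$$
*As $\beta\to1$,*
$$\epsilon_0\sim\epsilon_1\sim\sqrt{\frac{1-\beta}2},\qquad\epsilon_2\sim\pi\sqrt{\frac{1-\beta}{24}}.$$
*Moreover, for each $\epsilon\in(\epsilon_0,1)$ there is a zero-player example with deterministic kernels of spread $\epsilon$ in which $\{Q^n\}$ is a.s. unbounded for Lebesgue-almost every $Q^0$.*

**PROOF:** The ordering holds because the classes of problems are nested. We show that $\epsilon_j\ge1/(1+\Gamma_j)$, with equality for $j=0,2$. The formulas and asymptotics then follow from Lemmas 3.3, 3.5, and 5.2, together with (13), (14), and the expansion $(1-2\epsilon)e^{2\epsilon}=1-2\epsilon^2+O(\epsilon^3)$.

Suppose that $\epsilon<1/(1+\Gamma_j)$, that is, $\eta\Gamma_j<1$. By Lemma 3.1, there is an $L$, independent of the kernels, such that (2) at least halves the distance to $Q^*$ over any time of length at least $L$. Divide time into consecutive windows with lengths in $[L,L+1]$ and endpoints among the $t(n)$. By Lemma 6.1, the errors $D_l$ at these endpoints satisfy
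$$D_{l+1}\le\tfrac12D_l+o(1)(1+D_l)\quad\text{a.s.}$$
Hence $D_l\to0$. The same two lemmas control the errors inside the windows, so $Q^n\to Q^*$ a.s.

Now let $j\in\{0,2\}$ and $\eta\Gamma_j>1$. Take the problem and forcing $w$ of Lemma 3.2, with response $q^\circ$, and any fair Markov control. Write $r(q)=Tq-q$. Choose $\rho>0$ such that $r(q)$ satisfies the inequalities in (6) whenever $\|q-q_t^\circ\|\le4\rho$.

In this tube, let $\pi^\pm(q)$ be the probability vectors proportional to $(\pm\eta r(q)-1)^+$. They satisfy $\pm\eta\,\pi^\pm(q)\cdot r(q)>1$. Define row $i$ of $H(t,q)$ to be the convex combination of $\pi^+(q)$ and $\pi^-(q)$ for which
$$\eta\,(H(t,q)r(q))(i)=w_t(i).\tag{17}$$
Using a Lipschitz cutoff, retain this matrix within distance $3\rho$ of $q_t^\circ$ and interpolate to $I$ at distance $4\rho$ and beyond. The resulting $H$ is stochastic, Lipschitz, and periodic in $t$.

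Run (1) with $H_n=H(t(n),Q^n)$, $Q^0=q_0^\circ$, and $a(n)=1/(n+n_0)$, where $n_0$ is large. Since $H=I$ for $q$ outside a bounded set, $\|g_{n+1}-g_n\|\le Ca(n)$. The kernels thus have spread $\epsilon$. By Doob's inequality, $\sup_m\zeta_m\to0$ in probability as $n_0\to\infty$.

Because $H$ is Lipschitz, Lemma 6.1 and the Gronwall inequality show that the iterates track $\dot q=(I+\eta H(t,q))r(q)$ on windows that start in the tube. By (17), this ODE coincides with (3) within distance $3\rho$ of $q^\circ$. By (4), a solution starting within $2\rho$ of $q^\circ$ stays there and is within $\rho$ after time $L=(\log2)/\delta$.

If $\sup_m\zeta_m$ is small enough, the tracking error on each such window of length at most $L+1$ is below $\rho$. Induction over windows then keeps all iterates within $3\rho$ of $q^\circ$, where $\|r(Q^n)\|>1/\eta$. Convergence to $Q^*$ therefore fails with probability arbitrarily close to one. This proves $\epsilon_j=1/(1+\Gamma_j)$ for $j=0,2$.

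For the last assertion, take $j=0$. Residuals of responses do not depend on the costs, so we may assume that $k=0$. For small $\kappa>0$, the periodic solution $\hat q$ of $\dot q=r(q)-\kappa q+w$ lies within $\rho$ of $q^\circ$. By (17) and linearity, $e^{\kappa t}\hat q_t$ solves the periodic linear equation
$$\dot q=(I+\eta H(t,\hat q_t))\,r(q).$$
Its monodromy matrix thus has an eigenvalue larger than one.

Use the deterministic kernels given by $H_n=H(t(n),\hat q_{t(n)})$. For large $n_0$, every step of (1) is an invertible linear map. By Lemma 6.1, the products of these maps over successive periods converge a.s. to the monodromy matrix. All sufficiently late products therefore preserve and expand a cone around its unstable subspace. So, a.s., the initial vectors with bounded iterates form a proper subspace. Fubini's theorem completes the proof. ■

In the convergence half of the theorem, $\nu$ may be replaced in (1) by empirical frequencies. This only adds a term tending to zero to $\zeta_m$, so the algorithm needs no knowledge of the transition law.

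## 7. CONCLUDING REMARKS

1. Lemma 4.1 also bears on the unperturbed flow $\dot q=Tq-q$, where $T$ is a nonexpansive self-map of a closed convex set of diameter one. Put $F_t=q_0$ for $t<0$, so that (5) holds for $t\ge0$. Start from $\|r_t\|\le E\|F_t-F_{t-\theta}\|$ and apply (7) $n$ times, using the diameter bound at the end or as soon as a time becomes negative. This gives
$$\|r_t\|\le c_n+P(\theta_1+\dots+\theta_n>t).$$
Laplace's method in (11) gives $c_n\sim\sqrt{6/(\pi^3n)}$. With $n=\lfloor t-t^{2/3}\rfloor$ we obtain $\|r_t\|\le(\sqrt{6/\pi^3}+o(1))/\sqrt t$, uniformly in $T$. The constant is about $0.440$, against $1/\sqrt\pi\approx0.564$ in the bound of [9] for this flow.

2. For fixed $\beta$, we have only bracketed $\epsilon_1$. Its exact value remains open, as does the behavior exactly at each threshold.

3. Our examples use nonsymmetric kernels, and in the two-player example the kernel depends on the iterate. Narrower classes of kernels may have larger tolerances.

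4. Theorem 4.1 applies to the function space $C(S\times U)$ of [5], but Theorem 6.1 is limited to finite spaces and Markov controls. The nonstationary fair controls of [5] give each entry its own time-varying rate, and (5) is then no longer available.

## References

1. Achiam, J., Knight, E., & Abbeel, P. (2019). Towards characterizing divergence in deep Q-learning. arXiv:1903.08894.
2. Backhoff, J., Beiglböck, M., Lin, Y., & Zalashko, A. (2017). Causal transport in discrete time and applications. *SIAM Journal on Optimization* 27: 2528–2562.
3. Baillon, J.B. & Bruck, R.E. (1996). The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and applications of nonlinear operators of accretive and monotone type*. New York: Dekker, pp. 51–81.
4. Baker, W.L. (1997). Learning via stochastic approximation in function space. Ph.D. thesis, Harvard University, Cambridge, MA.
5. Borkar, V.S. (2000). A learning algorithm for discrete-time stochastic control. *Probability in the Engineering and Informational Sciences* 14: 243–258.
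6. Bravo, M., Champion, T., & Cominetti, R. (2022). Universal bounds for fixed point iterations via optimal transport metrics. *Applied Set-Valued Analysis and Optimization* 4: 293–310.
7. Bravo, M. & Cominetti, R. (2018). Sharp convergence rates for averaged nonexpansive maps. *Israel Journal of Mathematics* 227: 163–188.
8. Bravo, M., Cominetti, R., & Lee, J. (2026). Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996.
9. Bravo, M., Cominetti, R., & Pavez-Signé, M. (2019). Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Mathematical Programming* 175: 241–262.
10. Che, F., et al. (2024). Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. arXiv:2405.21043.
11. Cominetti, R., Soto, J.A., & Vaisman, J. (2014). On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics* 199: 757–772.
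12. Kalvoda, T. & Šťovíček, P. (2016). A family of explicitly diagonalizable weighted Hankel matrices generalizing the Hilbert matrix. *Linear and Multilinear Algebra* 64: 870–884.
13. Koekoek, R., Lesky, P.A., & Swarttouw, R.F. (2010). *Hypergeometric orthogonal polynomials and their q-analogues*. Berlin: Springer.
14. Lee, D. & Lim, H.-D. (2026). A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021.
15. Wang, S. (2026). Q-measure-learning for continuous state RL: Efficient implementation and convergence. arXiv:2603.03523.
16. Watkins, C. & Dayan, P. (1992). Q-learning. *Machine Learning* 8: 279–292.
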